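# Worst-Case Completeness of Graphlet Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counts of induced subgraphs can fail to identify an $n$-vertex graph even when the subgraphs contain 99% of its vertices. The graphlet spectrum also records how pairs of subgraphs overlap. We show that this removes the obstruction: for an absolute constant $c>0$, the spectrum of all graphlets on $\lceil(1-c)n\rceil$ vertices determines every labeled directed graph on $n$ vertices. This follows from a trade-off between the size $k$ of the graphlets and the order $p$ of the spectrum. For $\log_2 n\le k\le n$, with all $k$-vertex graphlets in the library, the least order that determines every graph is $\Theta(n/k)$. The results concern expressive power and do not give an efficient algorithm.

## 1. Introduction

A graph kernel can only tell apart graphs that its features tell apart. Features based on graphlets count the induced subgraphs on $k$ vertices (Shervashidze et al., 2009). Algebraic features instead correlate several translates of a function on the symmetric group (Kondor & Borgwardt, 2008; Bellante et al., 2025). The graphlet spectrum (Kondor et al., 2009) combines the two, on the premise that the relative position of subgraphs carries information that their number does not. This raises two questions. Does relative position help to determine a graph? And how large must the graphlets, or the order of the correlations, be before no information is lost?

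For plain counts this is the reconstruction problem (Kelly, 1957). Almost every graph is determined by its subgraphs on $3\log_2 n$ vertices (Farhadian, 2020), but the worst case is very different. For every $\varepsilon>0$ there are arbitrarily large non-isomorphic graphs with the same counts on $\lfloor(1-\varepsilon)n\rfloor$ vertices (Nýdl, 1992). For directed graphs even $n-1$ vertices can fail (Stockmeyer, 1977). Grochow and Urisman (2026) discuss the connection between reconstruction and polynomial invariants.

For correlations, the best general bound we know of comes from the counting argument of Lovász (1972) and Müller (1977). A graph has at most $n!$ relabelings, so $O(n\log n)$ vertex pairs are enough to separate two graphs. Correlations of $p$ graphlets of size $k$ are therefore complete once $pk$ is a large multiple of $n\log n$. For the graphlet spectrum, where $p=2$, this does not give $k\le(1-c)n$, because $n\log n$ pairs can join every two vertex sets of linear size.

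In this paper we remove the logarithm for all $k\ge\log_2 n$, which is optimal up to a constant factor. We deduce that the graphlet spectrum is complete at a graphlet size where counting is not.

## 2. Graph invariants

A graph on $n\ge2$ vertices is a matrix $A\in\Sigma^{n\times n}$ over a finite alphabet $\Sigma$. The diagonal holds the vertex labels, the other entries hold the labels of directed edges, and "no edge" is one of the labels. The **relabelings** of $A$ are the matrices
$$[A\circ\sigma]_{x,y}=A_{\sigma(x),\sigma(y)},\qquad \sigma\in\mathbb S_n,$$
so that $(A\circ\sigma)\circ\tau=A\circ(\sigma\tau)$. We call the row and column indices of a relabeling **positions**. Logarithms are to base 2. All constants are absolute; in particular, they do not depend on $\Sigma$.

### 2.1. Spectra of order $p$

A **graphlet** of size $k$ is a matrix $g\in\Sigma^{k\times k}$. Following Kondor et al. (2009), let $f_{A,g}(\sigma)$ be 1 if $A$ induces $g$ on the tuple $(\sigma(n),\ldots,\sigma(n-k+1))$, and 0 otherwise. For graphlets $g_1,\ldots,g_p$ and permutations $\nu_1,\ldots,\nu_p$, the **correlation**
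$$\kappa_A(g_1,\ldots,g_p;\nu_1,\ldots,\nu_p)=\sum_{\sigma\in\mathbb S_n}\ \prod_{i=1}^p f_{A,g_i}(\sigma\nu_i)\tag{1}$$
is a graph invariant. It counts the $\sigma$ for which $A\circ\sigma$ shows $g_i$ on the positions $(\nu_i(n),\ldots,\nu_i(n-k+1))$ for every $i$.

**Definition 1** *The **$(p,k)$-spectrum** of $A$ is the collection of all correlations (1) of $p$ graphlets of size $k$. It is **complete** at $n$ if, over every alphabet, non-isomorphic graphs on $n$ vertices have different $(p,k)$-spectra.*

For $p=1$ this is the vector of graphlet counts. For $p\ge2$, put $r(\sigma)=\prod_{i<p}f_{A,g_i}(\sigma\nu_i)$, and let $\widehat f(\lambda)=\sum_\sigma f(\sigma)\rho_\lambda(\sigma)$ be the Fourier transform on $\mathbb S_n$. Unitarity of $\rho_\lambda$ gives
$$\widehat r(\lambda)^\dagger\,\widehat f_{A,g_p}(\lambda)=\sum_{\nu\in\mathbb S_n}\kappa_A(g_1,\ldots,g_p;\nu_1,\ldots,\nu_{p-1},\nu)\,\rho_\lambda(\nu).$$
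The Fourier transform is invertible, and in (1) we may always normalize $\nu_1$ to be the identity. Hence the $(2,k)$-spectrum is equivalent to the **graphlet spectrum** relative to the library of all graphlets of size $k$. The $(3,2)$-spectrum is the skew spectrum of the edge indicators.

### 2.2. Certificates

A **window** is a set $W$ of positions. Two matrices **agree on** $W$ if their entries in $W\times W$ are equal. Let $\Omega$ be a set of matrices. A **certificate** for $M^*\in\Omega$ is a family of windows such that no other member of $\Omega$ agrees with $M^*$ on all of them.

**Proposition 1** *Let $A$ and $B$ be non-isomorphic, and let $\Omega$ consist of all relabelings of $A$ and of $B$. Suppose some $M^*\in\Omega$ has a certificate of at most $p$ windows, each of size at most $k\le n$. Then some entry of the $(p,k)$-spectrum is positive for one of $A,B$ and zero for the other.*

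**Proof.** Enlarge and repeat windows until there are exactly $p$, each of size $k$. Choose $\nu_i$ so that $\nu_i(n),\ldots,\nu_i(n-k+1)$ lists the $i$th window, and let $g_i$ be the graphlet that $M^*$ shows there. Then (1) counts the $\sigma$ with $A\circ\sigma=M^*$, and likewise for $B$. The matrix $M^*$ is a relabeling of exactly one of the two graphs. ■

## 3. Completeness

Our main result is that short certificates always exist. It is proved in Section 4.

**Theorem 1** *There is a constant $C$ with the following property. Let $2\le k\le n$, and let $\Omega$ consist of all relabelings of two graphs on $n$ vertices. Then some member of $\Omega$ has a certificate of at most*
$$C\left(\frac nk+\frac{n\log n}{k^2}\right)\tag{2}$$
*windows of size at most $k$. Consequently, the $(p,k)$-spectrum is complete at $n$ whenever $p$ is at least (2).*

For $k\ge\log n$ the bound (2) is at most $2Cn/k$. Section 5 shows that $pk\ge\lfloor n/2\rfloor$ is necessary for $n\ge6$. In this range of $k$, the least complete order is therefore $\Theta(n/k)$.

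Because the total size of the windows is linear, they can be merged into just two windows, each of which misses a constant fraction of the positions.

**Theorem 2** *There is a constant $c>0$ such that, for all $n$ and all $k$ with $(1-c)n\le k\le n$, the graphlet spectrum relative to all graphlets of size $k$ is complete at $n$. More precisely, for any two non-isomorphic graphs, some pair of $k$-vertex graphlets with a prescribed overlap occurs in exactly one of them.*

**Proof.** Let $n\ge4$, and apply Theorem 1 with window size $w=\lceil\log n\rceil$. This gives a certificate $W_1,W_2,\ldots$ with $|W_i|\le w$ and $\sum_i|W_i|\le2Cn$. Color each window red or blue, independently and uniformly. Let $U$ be the number of positions that lie in no red window. If position $x$ lies in $m_x$ windows, convexity gives
$$\mathbb E\,U=\sum_x2^{-m_x}\ge2^{-2C}n .$$
Recoloring $W_i$ changes $U$ by at most $|W_i|$. By the Efron–Stein inequality, $\operatorname{Var}U\le\sum_i|W_i|^2\le2Cnw$.

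Put $c=2^{-2C-1}$. By Chebyshev's inequality, $\Pr[U<cn]\le 2Cw/(c^2n)$, which is less than $1/2$ once $n$ exceeds some constant $n_0\ge4$. The same holds for blue. So for some coloring, the union of the red windows and the union of the blue windows both have size at most $(1-c)n$. These two unions form a certificate, and Proposition 1 applies.

Finally, decrease $c$ so that $c<1/n_0$. For $n\le n_0$ the hypothesis then forces $k=n$, and the single window of all positions is a certificate. ■

By Nýdl's theorem, graphlet counts are incomplete for arbitrarily large $n$ at $k=\lceil(1-c)n\rceil$. So the overlaps are essential in Theorem 2.

### 3.1. Generalizations

For unlabeled graphs, the indicators of non-induced subgraphs span the same space as those of induced subgraphs, by Möbius inversion. The completeness statements therefore hold for either kind of indicator.

Kondor et al. (2009) also allow real-valued features in place of indicators. With these, the library in Theorem 2 can be reduced to two features. Fix $n$, $k$ and $\Sigma$, draw independent standard Gaussian weights $\alpha_g,\beta_g$, and put
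$$f_1=\sum_g\alpha_gf_{A,g},\qquad f_2=\sum_g\beta_gf_{A,g}.$$
Their correlation at $(\nu_1,\nu_2)$ is $\sum_{g,g'}\alpha_g\beta_{g'}\,\kappa_A(g,g';\nu_1,\nu_2)$. For two non-isomorphic graphs and a suitable $(\nu_1,\nu_2)$, Theorem 2 says that the difference of these correlations is a non-zero polynomial in the weights. There are finitely many pairs of graphs. So, with probability one, the matrices $\widehat f_1(\lambda)^\dagger\widehat f_2(\lambda)$ form a complete invariant.

## 4. Constructing the certificate

The set $\Omega$ can have $2^{\Theta(n\log n)}$ members. We first cut it down to $2^{O(n)}$ members, using $O(n\log n)$ entries that are clustered so tightly that few windows cover them. A further $O(n)$ arbitrary entries then isolate one matrix.

The first stage individualizes positions and refines a partition. It draws on valence reduction (Babai, 1981; Zemlyachenko et al., 1985) and on the $2^{O(n)}$ isomorphism test of Goldberg (1983). Those algorithms may inspect a whole graph and recurse on its parts. Here each refinement has to be forced by few entries, simultaneously for all the relabelings that are still under consideration.

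### 4.1. Refinement

Write $M\langle x,y\rangle=(M_{x,y},M_{y,x})$, and call this the **link** from $x$ to $y$. We process the positions one at a time, in an order $z_1,\ldots,z_n$ that is chosen along the way. Before step $t$, for $t=1,\ldots,n+1$, we have:

1. a partition $\mathcal P_t$ of the unprocessed positions into **blocks**;
2. the group $\Gamma_t$ of permutations that fix $z_1,\ldots,z_{t-1}$ and map each block to itself;
3. a non-empty set $\Omega_t\subseteq\Omega$, closed under relabeling by $\Gamma_t$, such that
$$M\langle z,\cdot\rangle\text{ is constant on each block of }\mathcal P_t,\quad\text{for all }M\in\Omega_t\text{ and }z\in\{z_1,\ldots,z_{t-1}\}.\tag{3}$$

Initially there is one block, and $\Omega_1=\Omega$.

Let $d(M,z,L)$ be the least number of positions that must be deleted from $L\setminus\{z\}$ to make $M\langle z,\cdot\rangle$ constant on the rest. The **deviation** of an unprocessed position $z$ is
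$$d_t(M,z)=\sum_{L\in\mathcal P_t}d(M,z,L).$$
It cannot increase when blocks are subdivided or lose positions. A block $L$ is **rich** if $d_t(M,z)>\sqrt{|L|}$ for some $M\in\Omega_t$ and $z\in L$. Step $t$ is as follows.

1. Select a rich block if there is one, and call the step **rich**. Otherwise select a smallest block, and call the step **plain**. Let $s_t$ be the size of the selected block.
2. Choose $z_t$ in that block and $M_t\in\Omega_t$ so as to maximize $d_t(M_t,z_t)$.
3. For each $L\in\mathcal P_t$, divide $L\setminus\{z_t\}$ into classes according to the value of $M_t\langle z_t,\cdot\rangle$. These classes form $\mathcal P_{t+1}$. Say that $L$ is **split** if it yields at least two classes.
4. Let $\Omega_{t+1}$ consist of the $M\in\Omega_t$ for which $M\langle z_t,\cdot\rangle$ equals $M_t\langle z_t,\cdot\rangle$ on $L\setminus\{z_t\}$ for every split $L$, and is constant on $L\setminus\{z_t\}$ for every other $L$.

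Then $\Omega_{t+1}$ contains $M_t$, is closed under $\Gamma_{t+1}$ and satisfies (3). The process is run once, so the $z_t$, $s_t$ and $\mathcal P_t$ are the same for all the matrices considered below.

### 4.2. Covering the refinement by windows

Put $h=\lfloor k/2\rfloor$ and $w=\lceil\log n\rceil$.

**Proposition 3** *There is a family of $O(n/k+n\log n/k^2)$ windows of size at most $k$ such that every $M\in\Omega$ that agrees on all of them with some member of $\Omega_{n+1}$ is itself in $\Omega_{n+1}$.*

**Proof.** Suppose $L$ is split at step $t$. Designate one largest class as its **major** class, and let $j=d(M_t,z_t,L)\ge1$ be the total size of the other classes. Let $J_{t,L}$ consist of those $j$ positions together with $j+1$ positions of the major class, or the whole major class if it has fewer. Then $|J_{t,L}|\le3j$.

*The sets $J_{t,L}$ force step $t$.* Suppose $M\in\Omega_t$ has the same links from $z_t$ as $M_t$ on every $J_{t,L}$. The major link is still a most frequent one within $J_{t,L}$, so
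$$d(M,z_t,L)\ge d(M,z_t,J_{t,L})=j=d(M_t,z_t,L).$$
For an unsplit block, $d(M,z_t,L)\ge0=d(M_t,z_t,L)$. By the maximality of $M_t$, equality holds in every block. In particular, $M\langle z_t,\cdot\rangle$ is constant on the unsplit blocks.

Now consider a split block with $J_{t,L}\ne L\setminus\{z_t\}$. The major link occurs $j+1$ times in $J_{t,L}$, so deleting $j$ positions cannot remove it. The $j$ positions to be deleted must therefore be the other members of $J_{t,L}$, and every position of $L\setminus\{z_t\}$ outside $J_{t,L}$ carries the major link. Thus $M\in\Omega_{t+1}$.

By induction on $t$, it suffices to cover every pair $\{z_t,x\}$ with $x\in J_{t,L}$ by a window.

*The sets $J_{t,L}$ can be taken to be intervals.* Any two blocks that occur in the process are nested or disjoint. So we can arrange the positions on a line in such a way that every block is an interval. Within $L\in\mathcal P_t$ we put $z_t$ first, if it belongs to $L$, and the major class last, if $L$ is split. We then take $J_{t,L}$ to be an initial segment of $L\setminus\{z_t\}$.

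There are fewer than $n$ splits in all. Each time a position falls outside the major class, the size of its block is at least halved, as in the smaller-half argument of Hopcroft (1971). So the numbers $j$ sum to at most $n\log n$ over all splits.

Cut the line into $\lceil n/h\rceil$ segments of at most $h$ positions. The interval $J_{t,L}$ meets at most $3j/h+2$ segments. Assign $z_t$ to each segment that it meets, which makes at most $3n\log n/h+2n$ assignments in total. For each segment, divide the positions assigned to it into groups of at most $h$, and take the union of the segment with each group as a window. This uses at most
$$\lceil n/h\rceil+\frac{3n\log n}{h^2}+\frac{2n}h$$
windows, each of size at most $2h\le k$. ■

We also fix the entries between positions that are processed close together in time. Choose any member of $\Omega_{n+1}$. Let $\Omega^*$ be the set of matrices in $\Omega_{n+1}$ that coincide with it on the **band**
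$$\{(z_t,z_u):|t-u|<w\},$$
which includes the diagonal. To cover the band, cut the sequence $z_1,\ldots,z_n$ into runs of length $h$, the last possibly shorter. Take as windows the unions of two runs whose indices differ by at most $\lceil w/h\rceil$. Their number is again $O(n/k+n\log n/k^2)$.

### 4.3. Counting the remaining matrices

We show that $|\Omega^*|\le2^{O(n)}$. For $M\in\Omega^*$, let $O_t(M)=\{M\circ\gamma:\gamma\in\Gamma_t\}$. There are at most two possibilities for $O_1(M)$, and $O_{n+1}(M)=\{M\}$. We describe $M$ by following this chain of orbits.

**Proposition 4** *Among the $M\in\Omega^*$ with a given orbit $O_t(M)$, there are at most $s_t$ possibilities for $O_{t+1}(M)$.*

**Proof.** Fix $N$ in the given orbit. Suppose that $M=N\circ\gamma$ and $M'=N\circ\gamma'$ lie in $\Omega^*$, where $\gamma,\gamma'\in\Gamma_t$ and $\gamma(z_t)=\gamma'(z_t)$. Then $M'=M\circ\delta$, where $\delta=\gamma^{-1}\gamma'$ fixes $z_t$. For $x\ne z_t$ in a split block,
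$$M_t\langle z_t,\delta x\rangle=M\langle z_t,\delta x\rangle=M'\langle z_t,x\rangle=M_t\langle z_t,x\rangle .$$
So $\delta\in\Gamma_{t+1}$, and $M,M'$ have the same next orbit. There are only $s_t$ possible values of $\gamma(z_t)$. ■

We call $\log s_t$ the **cost** of step $t$. Paying for every step is too expensive, as the following example shows.

**Example 1** *Let $\Omega$ be the set of perfect matchings. The process alternately takes a position from the one large block and then its partner. The sizes $s_t$ are $n,1,n-2,1,\ldots$, and the total cost is $\Theta(n\log n)$. Yet all the choices are equivalent under automorphisms.*

To detect such equivalent choices we group steps together. Let $S_\ell=2^{2^\ell}$.

1. A plain step $t$ with $s_t\ge16$ has **level** $\ell\ge2$ if $S_\ell\le s_t<S_{\ell+1}$. Its cost is less than $2^{\ell+1}$, and all blocks of $\mathcal P_t$ have size at least $S_\ell$.
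2. Let $u>t$ be the least index such that all blocks of $\mathcal P_u$ have size at least $S_\ell$. It exists because $\mathcal P_{n+1}$ is empty. The **episode** of $t$ consists of the steps $t,\ldots,u-1$, and we write $Z=\{z_t,\ldots,z_{u-1}\}$. Distinct episodes of the same level are disjoint.
3. The episode is **long** if $|Z|>\min(w,S_\ell/4)$. It is **branching** if it is not long and some block of $\mathcal P_t$ contains two blocks of $\mathcal P_u$. Otherwise it is **quiet**. For a quiet episode, $\mathcal P_u=\{L\setminus Z:L\in\mathcal P_t\}$.
4. Let $\operatorname{maj}_t(M,x,L)$ be the most frequent value of $M\langle x,\cdot\rangle$ on $L\setminus\{x\}$, with ties broken by a fixed order on the links. Consider a quiet episode, a position $z\in Z$ with block $L\in\mathcal P_t$, and any $L'\in\mathcal P_t$. By (3) at time $u$, the link $M\langle x,z\rangle$ has the same value $a$ for all $x\in L'\setminus Z$. The episode is **regular for $M$** if, for all such $z$ and $L'$,
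$$\operatorname{maj}_t(M,x,L)=a\quad\text{for more than half of the }x\in L'.\tag{4}$$
A quiet episode that fails this condition is **irregular for $M$**.

Only regularity depends on $M$. Regular episodes need not be paid for.

**Proposition 5** *Let $M,M'\in\Omega^*$ satisfy $O_t(M)=O_t(M')$. If the episode $t,\ldots,u-1$ is regular for both, then $O_u(M)=O_u(M')$.*

**Proof.** Write $M'=M\circ\gamma$ with $\gamma\in\Gamma_t$. We first check that
$$M\langle z,y\rangle=M'\langle z,y\rangle\qquad\text{for all }z\in Z\text{ and all positions }y.\tag{12}$$

- If $y\in Z$, the entries lie in the band, since $|Z|\le w$.
- If $y$ was processed before step $t$, then $M'\langle z,y\rangle=M\langle\gamma z,y\rangle=M\langle z,y\rangle$, by (3) at time $t$.
- Otherwise $y\in L'\setminus Z$ for some $L'\in\mathcal P_t$. At most one link $a$ satisfies (4). This link is the same for $M$ and $M'$, because $\operatorname{maj}_t(M',x,L)=\operatorname{maj}_t(M,\gamma x,L)$ and $\gamma$ permutes $L'$.

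Next we extend the restriction of $\gamma$ to $Z$ to a permutation $\pi$. The arrows $z\mapsto\gamma z$, for $z\in Z$, form disjoint cycles and paths, and the last point of each path is its only point outside $Z$. Close each path into a cycle, and fix all the remaining positions. Then $\pi\in\Gamma_t$, and each cycle of $\pi$ has at most one point outside $Z$. The permutation $\delta=\pi^{-1}\gamma\in\Gamma_t$ fixes $Z$ pointwise. Since the episode is quiet, $\delta\in\Gamma_u$.

We claim that $\pi$ is an automorphism of $M$. For $z\in Z$ and any $y$,
$$M\langle\pi z,\pi y\rangle=M\langle\gamma z,\gamma\delta^{-1}y\rangle=M'\langle z,\delta^{-1}y\rangle=M\langle z,\delta^{-1}y\rangle=M\langle z,y\rangle .$$
The third equality is (12), and the fourth is (3) at time $u$. So $\pi$ preserves the link of every pair that has a coordinate in $Z$.

Now let $x,y\notin Z$, possibly with $x=y$, and let $m$ be the length of the orbit of the pair $(x,y)$ under $\pi$. If $\pi^ix\notin Z$ then $\pi^ix=x$, and likewise for $y$. Hence for $0<i<m$ the pair $(\pi^ix,\pi^iy)$ has a coordinate in $Z$. It follows that
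$$M\langle\pi x,\pi y\rangle=M\langle\pi^2x,\pi^2y\rangle=\cdots=M\langle\pi^mx,\pi^my\rangle=M\langle x,y\rangle .$$
This proves the claim. Therefore $M'=(M\circ\pi)\circ\delta=M\circ\delta$, with $\delta\in\Gamma_u$. ■

All the other steps are affordable.

**Proposition 6** *For every $M\in\Omega^*$, the total cost of the steps that do not begin an episode regular for $M$ is $O(n)$.*

**Proof.** Plain steps with $s_t<16$ cost at most $4n$ in total. Four kinds of steps remain.

*Rich steps.* The potential
$$\Psi_t=(t-1)+\sum_{L\in\mathcal P_t}\sqrt{|L|}$$
is positive and ends at $\Psi_{n+1}=n$. Removing $z_t$ from its block does not decrease it, since $1+\sqrt{s-1}\ge\sqrt s$.

Consider a split whose major class has size $m$ and whose other classes have total size $j$. If $m\ge j$, the potential gains at least
$$\sqrt j-\left(\sqrt{m+j}-\sqrt m\right)\ge\sqrt j/2 .$$
If $m<j$, the square roots of the class sizes sum to at least $(m+j)/\sqrt m\ge\sqrt{2(m+j)}$, so the gain is at least $(\sqrt2-1)\sqrt j$.

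Summing over the splits, every step gains at least $0.4\sqrt{d_t(M_t,z_t)}$. For a rich step this exceeds $0.4\,s_t^{1/4}$. Since $\log s=O(s^{1/4})$, the rich steps cost $O(n)$ in total.

*First steps of long episodes.* By disjointness, there are at most $n/w+4n/S_\ell$ long episodes of level $\ell$. Only levels with $2^\ell\le\log n\le w$ occur. The total cost is at most
$$\sum_{\ell:\,2^\ell\le w}2^{\ell+1}\left(\frac nw+\frac{4n}{S_\ell}\right)=O(n).$$

*First steps of branching episodes.* A branching episode of level $\ell$ contains a split with two classes of size at least $S_\ell$. The blocks of size at least $S_\ell$ that occur in the process form a tree under inclusion. Its leaves are disjoint, so there are at most $n/S_\ell$ of them, and hence fewer than $n/S_\ell$ such splits. The total cost is at most $\sum_\ell2^{\ell+1}n/S_\ell=O(n)$.

*First steps of irregular episodes.* Let the episode $t,\ldots,u-1$ have level $\ell$, and choose $z$, $L$ and $L'$ that violate (4). Since $|Z|\le S_\ell/4\le|L'|/4$, at least $|L'|/4$ positions $x\in L'\setminus Z$ satisfy
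$$M\langle x,z\rangle\ne\operatorname{maj}_t(M,x,L).$$
For each such $x$, the position $z$ contributes to $d_t(M,x)$ and has been removed by time $u$. Thus
$$d_u(M,x)\le d_t(M,x)-1.\tag{13}$$
Charge the cost of step $t$ equally to these positions $x$.

Fix $x$, a level $\ell$ and an integer $i\ge2^\ell$. Consider the episodes of level $\ell$ that charge $x$ and begin when the block of $x$ has size in $[2^i,2^{i+1})$. The first of them begins with a plain step, so no block is rich at that time, and the deviation of $x$ in $M$ is at most $2^{(i+1)/2}$. These episodes are disjoint and deviations never increase. By (13), there are at most $2^{(i+1)/2}$ of them. Each charges $x$ at most $2^{\ell+1}/2^{i-2}$. So the total charge to $x$ is at most
$$\sum_{\ell\ge2}\ \sum_{i\ge2^\ell}2^{(i+1)/2}\,2^{\ell+3-i}=O\Big(\sum_{\ell\ge2}2^\ell/\sqrt{S_\ell}\Big)=O(1).$$
Summing over the $n$ positions completes the proof. ■

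**Proposition 7** *We have $|\Omega^*|\le2^{O(n)}$.*

**Proof.** For $M\in\Omega^*$, scan the steps starting from $t=1$. If step $t$ begins an episode that is regular for $M$, jump past that episode. Otherwise put $t$ in a set $T(M)$ and move to $t+1$.

The episodes do not depend on $M$, so the set $T(M)$ determines the whole scan. Fix one of its at most $2^n$ values $T$. Apply Proposition 4 at each step in $T$ and Proposition 5 at each jump. This shows that at most $2\prod_{t\in T}s_t$ matrices have $T(M)=T$. By Proposition 6, the product is $2^{O(n)}$. ■

### 4.4. Isolating one matrix

**Proof of Theorem 1.** We finish with the standard halving argument (see, e.g., Kushilevitz et al., 1996). Start from $\Omega^*$. While at least two matrices remain, choose an entry on which they are not all equal. Among the values that occur there, keep only the matrices with a least frequent one. This retains at least one matrix and at most half of them.

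By Proposition 7, after $O(n)$ entries a single matrix $M^*$ remains. A window of size $k$ can hold any $h$ entries, so $O(n/k)$ windows cover the chosen entries.

Add the windows of Proposition 3 and those that cover the band. The total number is $O(n/k+n\log n/k^2)$. Suppose $M\in\Omega$ agrees with $M^*$ on all of them. Then $M\in\Omega_{n+1}$ by Proposition 3, so $M\in\Omega^*$ by the band, and so $M=M^*$ by the halving entries. The windows therefore form a certificate, and completeness follows from Proposition 1. ■

## 5. Lower bounds

The matching lower bounds follow from known examples in reconstruction theory.

**Proposition 8** *The $(p,k)$-spectrum is not complete at $n$ in each of the following cases.*

1. *$n\ge6$ and $pk<\lfloor n/2\rfloor$. The examples are simple graphs.*
2. *$pk\le(1-\varepsilon)n$, for any fixed $\varepsilon>0$ and infinitely many $n$. The examples are simple graphs.*
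3. *$pk<n$, for infinitely many $n$. The examples are tournaments.*

**Proof.** Each correlation (1) constrains at most $pk$ positions. It is therefore a linear combination of counts of induced subgraphs on at most $pk$ vertices, with coefficients that do not depend on the graph. Counts on $m$ vertices determine the counts on fewer vertices (Kelly, 1957). So cases 2 and 3 follow from the results of Nýdl (1992) and Stockmeyer (1977) quoted in Section 1.

For case 1, let $m=\lfloor n/2\rfloor$. Compare one cycle of length $2m$ with two cycles of length $m$, adding an isolated vertex to each if $n$ is odd. Take a connected graph with at least one edge and fewer than $m$ vertices, and fix the image of one of its vertices. Its homomorphisms into either kind of cycle then correspond bijectively to its homomorphisms into the two-way infinite path. Hence the two graphs have equal homomorphism counts from connected graphs on fewer than $m$ vertices, and by multiplicativity from all graphs on fewer than $m$ vertices. By Möbius inversion, they have equal induced subgraph counts at these sizes. ■

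## 6. Discussion

We have shown that, with the full library and graphlets of at least logarithmic size, completeness is governed by the product of order and size, which must be linear in $n$ and need not be larger. At order two this gives a worst-case separation between counting subgraphs and recording their relative position. For directed graphs, counts can fail at size $n-1$, whereas overlapping pairs always succeed at size $\lceil(1-c)n\rceil$. The proof uses only whether a configuration occurs, not how often.

The constant $c$ that our proof gives is very small, and the complete spectra are far too large to compute. Proposition 8 shows that linear growth of $pk$ cannot be avoided in the worst case.

Two questions remain open here. The first is the best constant in Theorem 2, for which we only know $0<c\le1/2$. The second is whether the term $n\log n/k^2$ in (2) is needed when $k$ is much smaller than $\log n$. At $k=2$ our bound has the same order as Müller's. Removing that term would imply the edge reconstruction conjecture for all graphs whose average degree exceeds a constant.

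## References

Babai, L. (1981). Moderately exponential bound for graph isomorphism. *Fundamentals of Computation Theory* (pp. 34–50).

Bellante, A., Plávala, M., & Luongo, A. (2025). The generalized skew spectrum of graphs. *Proc. Intl. Conf. Machine Learning*. arXiv:2505.23609.

Farhadian, A. (2020). Almost every $n$-vertex graph is determined by its $3\log_2 n$-vertex subgraphs. *Int. J. Found. Comput. Sci.* arXiv:1805.05387.

Goldberg, M. K. (1983). A nonfactorial algorithm for testing isomorphism of two graphs. *Discrete Appl. Math.*, *6*, 229–236.

Grochow, J. A., & Urisman, J. (2026). Geometric complexity theory and graph isomorphism. arXiv:2606.26244.

Hopcroft, J. (1971). An $n\log n$ algorithm for minimizing states in a finite automaton. *Theory of Machines and Computations* (pp. 189–196).

Kelly, P. J. (1957). A congruence theorem for trees. *Pacific J. Math.*, *7*, 961–968.

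Kondor, R., & Borgwardt, K. (2008). The skew spectrum of graphs. *Proc. Intl. Conf. Machine Learning* (pp. 496–503).

Kondor, R., Shervashidze, N., & Borgwardt, K. M. (2009). The graphlet spectrum. *Proc. Intl. Conf. Machine Learning*.

Kushilevitz, E., Linial, N., Rabinovich, Y., & Saks, M. (1996). Witness sets for families of binary vectors. *J. Combin. Theory Ser. A*, *73*, 376–380.

Lovász, L. (1972). A note on the line reconstruction problem. *J. Combin. Theory Ser. B*, *13*, 309–310.

Müller, V. (1977). The edge reconstruction hypothesis is true for graphs with more than $n\log_2 n$ edges. *J. Combin. Theory Ser. B*, *22*, 281–283.

Nýdl, V. (1992). Finite undirected graphs which are not reconstructible from their large subgraphs. *Discrete Math.*, *108*, 373–377.

Shervashidze, N., Vishwanathan, S. V. N., Petri, T., Mehlhorn, K., & Borgwardt, K. (2009). Efficient graphlet kernels for large graph comparison. *Proc. Intl. Conf. Artificial Intelligence and Statistics*.

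Stockmeyer, P. K. (1977). The falsity of the reconstruction conjecture for tournaments. *J. Graph Theory*, *1*, 19–25.

Zemlyachenko, V. N., Korneenko, N. M., & Tyshkevich, R. I. (1985). Graph isomorphism problem. *J. Soviet Math.*, *29*, 1426–1481.
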